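# The Value of Advance Notice in Symmetric Multi-Robot Scheduling Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a fleet of robots gains by learning of tasks before they arrive. There are $M$ robots and $N$ locations, with at most one robot per location. Service and travel each take one slot, and the locations receive independent Bernoulli arrivals of a common rate $p<M/N$. The controller sees arrivals $w$ slots ahead but cannot serve them early. We determine the minimum long-run average backlog, up to universal constant factors, for all $M$, $N$, $p$ and $w$. The largest factor by which notice lowers the backlog, over all loads, is of order $1+\min\{w,\,M^2w^2/N,\,N^{1/3},\,(N/M)^{1/2}\}$. This factor stays bounded in light and in heavy traffic, and it can be large only near half load. When $p\le10^{-3}$, the Exhaustive-Serve-Longest policy attains the optimal order after a change to its tie-breaking rule alone.

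## I. INTRODUCTION

In warehouses and hospitals, a task is often announced before a robot can start it. An order is placed before the parcel is packed, and a test is booked before the sample is drawn. A dispatcher can use such notice to combine trips. Our aim is to find how much backlog this saves, at which loads, and how much notice is needed.

We use the model of Merati and Castañón [1]. They propose the Exhaustive-Serve-Longest (ESL) rule, argue that it is an optimal feedback policy for discounted cost, and measure its mean queue length by simulation. A learned policy for unequal arrival rates is given in [2]. Earlier structural results concern a single server [3], [4], and systems with several servers are usually treated by approximation [5]. These works do not give the controller future arrivals. Worst-case comparisons between online and offline polling policies are studied in [6].

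Lookahead is better understood in admission control. Spencer, Sudan and Xu [7] show that it can keep a queue bounded in heavy traffic, and Xu [8] shows how much is necessary. Bray [9] answers a similar question for loss networks. In the predictive scheduling model of [10], tasks may be served before they arrive. None of these models has travel times.

The saving from combined trips resembles batching. When each batch costs a fixed fee, as in the acknowledgment problem of [11], clairvoyance is worth at most a factor of two. Christou et al. [12] study how lookahead closes the gap between online and offline batching. In our setting a trip costs capacity, which all locations share, and the gap turns out to be unbounded. We also borrow from caching. Our tie-breaking rule is modeled on Belady's rule [13], and a square-root gain from clairvoyance already appears in Knuth's analysis of that rule [14].

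In this paper we find the order of the optimal average backlog $J_w$ under $w$ slots of notice, for equal arrival rates and every load $\alpha=Np/M<1$ (Theorem 8). It follows that, up to universal constants,

$$
\sup_{0<p<M/N}\frac{J_0}{J_w}\;\asymp\;1+\min\Big\{w,\ \frac{M^2w^2}{N},\ N^{1/3},\ \sqrt{\frac NM}\Big\},
\qquad
\frac{J_0}{J_\infty}\lesssim\frac1{|2\alpha-1|}.
$$

For one robot at exactly half load, the backlog has order $N^{1/2}$ without notice and $N^{1/3}$ with full notice. When $p\le 10^{-3}$, which covers every load once $N\ge1000M$, ESL attains the optimal order if it uses the notice only to break ties. For larger $p$, notice is worth only a constant factor. We do not use the optimality theorem of [1].

Half load is special for the following reason. A task that gets its own trip uses two robot-slots, so above half load some tasks must share trips. A controller that holds $X$ tasks without notice can make a fraction of about $X/N$ of the arrivals share. With notice, it holds the tasks whose successors are about to arrive, and the fraction rises to about $\sqrt{X/N}$. The two fractions differ most when only a little sharing is needed.

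## II. PROBLEM FORMULATION

### A. System description

There are $N$ locations and $M\le N$ robots, which occupy distinct locations. In each slot $t=0,1,\dots$, a robot serves one waiting task at its location, idles, or switches. A robot that switches serves nothing and is at its destination at the start of the next slot.

The indicators $a_i(t)$ are independent Bernoulli($p$) variables. If $a_i(t)=1$, a task joins location $i$ at the end of slot $t$. Tasks are identical, so we may assume that each location serves them in order of arrival.

A policy has **notice** $w\in\{0,1,\dots,\infty\}$ if its action in slot $t$ depends only on the arrivals in slots $u<t+w$ and on an independent random seed. The feedback policies of [1] have notice $0$.

### B. State dynamics

Let $x_i(t)$ be the queue length at the start of slot $t$, and let $d_i(t)$ indicate a service at $i$. Then

$$x_i(t+1)=x_i(t)-d_i(t)+a_i(t),\qquad x_i(0)=0 .$$

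Write $X(t)=\sum_ix_i(t)$, $d(t)=\sum_id_i(t)$, $A_i[s,t)=\sum_{s\le u<t}a_i(u)$ and $A[s,t)=\sum_iA_i[s,t)$. Where stated, we extend the indicators to negative times to make a count stationary. These extra indicators bring no tasks.

### C. Performance criterion

The cost of a policy $\pi$ is its average backlog

$$J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E X(t),$$

and $J_w$ is the infimum over policies with notice $w$. We assume $0<p<M/N$ and put

$$q=1-p,\qquad \lambda=Np,\qquad \alpha=\frac\lambda M,\qquad \delta=2-\frac1\alpha,\qquad b=\frac{\lambda}{M-\lambda}=\frac1{1-\delta}.$$

Thus $2\lambda-M=\delta\lambda$, and $\delta=0$ at half load.

We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$, and $f\asymp g$ if also $g\lesssim f$. With $z^\pm=\max\{\pm z,0\}$ and $1/0=\infty$, define

$$F(z)=Nz^++\min\{\sqrt N,\,1/z^-\},\qquad G=\min\{N^{1/3},\,1/\delta^-\}.$$

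The function $F$ is nondecreasing and $N$-Lipschitz, and $F(-\infty)=0$. We will prove that $J_w$ has the order of

$$\Phi_w=\lambda+G+Nqb\,(\delta^+)^2+F(\delta-pw).\tag{1}$$

The one queueing result we quote is **Kingman's bound** [15]. If $Y_1,Y_2,\dots$ are i.i.d. with mean at most $-g<0$ and variance at most $v$, then

$$\mathbb E\sup_{n\ge0}\,(Y_1+\dots+Y_n)\le \frac v{2g}.$$

## III. SHARED TRIPS AND LOWER BOUNDS

This section shows that $J_w\gtrsim\Phi_w$. Throughout, we fix a policy with notice $w$ and finite cost $J$.

Let $A_n=A[0,n)$. For finite $w$, let $S_n$ count the arrivals in $[0,n)$ that come at most $w$ slots after another arrival at the same location, negative times included. Then $\mathbb ES_n\le\lambda n\,pw$.

**Proposition 1.** *For every $n\ge1$,*

$$2J+2\lambda n\sqrt{J/N}\ \ge\ \mathbb E\,(2A_n-Mn)^+ .\tag{2}$$

*If $w<\infty$, then also*

$$2J+\lambda n\,J/N\ \ge\ \mathbb E\,(2A_n-S_n-Mn)^+ .\tag{3}$$

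*Proof.* Call an arrival at $i$ in slot $u$ a *hit* if $x_i(u)\ge1$. Let $H[s,t)$ count the hits in $[s,t)$.

Suppose a task that is not a hit arrives in slot $u$ and is served in slot $t$. Its location is not served in slots $u,\dots,t-1$, so the robot that serves it served nothing in slot $t-1$. Charge both of these robot-slots to the task. Charge a hit only its service slot. No robot-slot is charged twice.

At least $A[s,s+n)-X(s+n)$ tasks both arrive and are served in $[s,s+n)$, and their charges lie in this window. Hence

$$2X(s+n)+H[s,s+n)\ \ge\ 2A[s,s+n)-Mn.\tag{4}$$

The *gap* of a hit is the time since the previous arrival at its location. That previous task is still present when the hit occurs.

**(A) Any notice.** Fix an integer $k\ge0$. Hits with gap at most $k$ occur at rate at most $\lambda pk$. For each other hit, the previous task has been counted in the backlog at least $k+1$ times. Therefore

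$$\mathbb EH[0,T)\le\lambda pkT+\frac1{k+1}\sum_{t<T}\mathbb EX(t).$$

With $k=\lfloor\sqrt{J/(\lambda p)}\rfloor$, the long-run rate of hits is at most $2\sqrt{\lambda pJ}=2\lambda\sqrt{J/N}$. The left side of (4) is nonnegative, so it also bounds the positive part of the right side. Taking expectations and averaging over $s$ gives (2).

**(B) Finite notice.** A hit at $(i,u)$ with gap above $w$ requires $x_i(u-w)\ge1$ and $a_i(u)=1$. These two events are independent, because the policy has notice $w$. Such hits thus have long-run rate at most $pJ=\lambda J/N$.

The remaining hits in the window are counted by a time shift of $S_n$. Moving them to the right side of (4) and averaging as before gives (3). ∎

**Proposition 2.** *We have*

$$J\ge\max\{\lambda,\ N(\delta^+)^2/4,\ N(\delta-pw)^+\}\qquad\text{and}\qquad J\gtrsim G+F(\delta-pw).$$

*Proof.* Every task is counted in the backlog at least once, so $J\ge\lambda$. Drop the positive parts in (2) and (3), divide by $\lambda n$, and let $n\to\infty$. This gives $\delta\le2\sqrt{J/N}$ and $\delta-pw\le J/N$, which proves the first claim.

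It remains to show that $J\gtrsim G$ and $J\gtrsim G'$, where $G'=\min\{\sqrt N,1/(\delta-pw)^-\}$. If $p>1/2$, both follow from $J\ge N/2$. If $\delta\le-1$, both quantities are at most $1/\delta^-=\lambda/(M-2\lambda)\le3\lambda$. We may therefore assume $q\ge1/2$ and $J\ge\lambda\ge1/3$.

Let $n$ be the least integer with $\lambda n\ge(24J)^2$, so that $64\le\lambda n\le579J^2$. The variable $A_n-\lambda n$ has variance $\sigma^2=\lambda nq$ and fourth moment at most $4\sigma^4$. Hölder's inequality gives

$$\mathbb E(2A_n-2\lambda n)^+=\mathbb E|A_n-\lambda n|\ge\sigma/2\ge0.35\sqrt{\lambda n}.$$

So (2) implies

$$2J+\lambda n\,\eta\ \ge\ \sqrt{\lambda n}/6\ \ge\ 4J\tag{5}$$

with $\eta=\delta^-+2\sqrt{J/N}$. Hence $J\eta\ge1/290$, and $J\gtrsim G$.

For $G'$, suppose first that $pw>1/10$. Either $\delta\ge1/20$ and $J\ge N/1600$, or else $G'\le20\le60J$.

Now let $pw\le1/10$. The count $S_n$ is a sum of $Nn$ indicators, each of mean at most $p^2w$. Two distinct indicators are independent unless they belong to the same location and lie within $w$ slots of each other. In that case their product has mean at most $p^3w$. Thus

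$$\operatorname{Var}S_n\le\lambda n\,pw(1+2pw)\le0.12\,\lambda n,\qquad \mathbb E(S_n-\mathbb ES_n)^+\le0.18\sqrt{\lambda n}.$$

Since $0.35-0.18>1/6$, inequality (3) implies (5) with $\eta=(\delta-pw)^-+J/N$. Again $J\eta\ge1/290$, so $J\gtrsim G'$. ∎

**Proposition 3.** *We have $J\gtrsim Nqb\,(\delta^+)^2$.*

*Proof.* If $qb\le256$, this follows from Proposition 2. Otherwise put

$$m=qb/8>32,\qquad n_1=\lceil m/q\rceil,\qquad n_2=\lceil m/p\rceil,\qquad n=n_1+n_2\le \frac b{4p}.$$

A *start* is a service at a location that was not served in the previous slot. Each start is preceded by its own nonserving robot-slot. The expected number of starts before time $T$ is therefore at most $(M-\lambda)T+\mathbb EX(T)$.

Let $T\to\infty$ along a sequence on which $\mathbb EX(T+n)$ is bounded, which exists because $J<\infty$. Pick a location $i$ and a time $s<T$ uniformly. The probability that $i$ has a start in $[s,s+n)$ is at most $np/b+o(1)\le1/4+o(1)$.

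If there is no start, the slots in which $i$ is served form an initial segment of the window. Then one of two cases holds.

- Location $i$ is served in all of the first $n_1$ slots. Then $x_i(s)$ is at least the number of these slots without an arrival.
- Location $i$ is served in none of the last $n_2$ slots. Then $x_i(s+n)$ is at least the number of arrivals in these slots.

Both counts are binomial with mean at least $m$. By Chebyshev's inequality, each is below $m/2$ with probability at most $1/8$. So $x_i(s)+x_i(s+n)\ge m/2$ with probability at least $1/2-o(1)$. This gives $2J\ge Nm/4=Nqb/32$, which suffices because $\delta<1$. ∎

## IV. SERVE-LONGEST WITH INFORMED TIE-BREAKING

We now prove matching upper bounds. Fix an integer $h\ge0$ and write $\ell=ph$. Call a task **followed** if the next task at its location arrives at most $h$ slots after it.

Under the policy $\mathrm{ESL}_h$, every robot at a nonempty location serves. The other robots go to distinct unoccupied nonempty locations, in the following order of priority:

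1. Longer queues come first.
2. Among equal lengths, locations whose newest task is not followed come first.
3. Remaining ties go to the lower index.

Robots left without a destination idle. This policy has notice $h$, and $\mathrm{ESL}_0$ is the ESL policy of [1].

Our analysis lets tasks pay for trips. Give each task a *credit* in $[0,1]$ that depends only on the arrival sequence. Let $\xi(t)$ be the number of tasks arriving in slot $t$ plus their total credit.

Let $y_i(t)=x_i(t)-d_i(t)$, and let $O(t)$ be the set of locations occupied at the start of slot $t+1$. Define

$$Z(t)=\sum_iy_i(t)+\sum_{i\notin O(t)}(\text{total credit of the }y_i(t)\text{ tasks at }i),\qquad V(t)=\sum_{i\in O(t)}(y_i(t)-2)^+ .$$

Every location in $O(t)$ with $y_i(t)\ge1$ is served in slot $t+1$, so

$$\sum_{i\in O(t)}y_i(t)\le V(t)+2d(t+1)\le V(t)+2M.\tag{6}$$

A robot is *wasteful* in a slot if it idles, or if it switches to a location whose waiting tasks have total credit below $1$. Let $I(t)$ be the number of wasteful robots.

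For a fixed horizon $T$, write $\langle Y\rangle=T^{-1}\sum_{t<T}\mathbb EY(t)$. Since $\langle X\rangle\le\langle Z\rangle+\lambda$, it is enough to bound $\langle Z\rangle$ uniformly in $T$. Part (A) of the next proof is a pathwise form of the quadratic drift method [15], [16].

**Proposition 4.** *Consider $\mathrm{ESL}_h$ with $\ell\le1/2$. Let $g>0$, $c\ge0$ and*

$$Q(t)=\max_{0\le s\le t}\sum_{s\le u<t}(\xi(u)-M+g).$$

*Then*

$$\langle Z\rangle\le c+\langle Q\rangle+\frac Mg\big\langle (Z-c)^+\mathbf 1\{I>0\}\big\rangle,\tag{7}$$

$$\langle V\rangle\le2p\langle Z\rangle+4\lambda\ell^2.\tag{8}$$

*Proof.* **(A) Proof of (7).** Robots leave only empty locations, and each robot that is not wasteful lowers $Z$ by at least one. Hence

$$Z(t+1)\le Z(t)+\xi(t)-M+I(t+1).$$

Also $Q(t+1)\ge Q(t)+\xi(t)-M+g$.

Put $\Delta=(Z-Q-c)^+$. Whenever $\Delta(t+1)>0$, these inequalities give $\Delta(t+1)-\Delta(t)\le I(t+1)-g$. In every case, therefore,

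$$\Delta(t+1)^2-\Delta(t)^2\le2\Delta(t+1)\,\big(I(t+1)-g\big).$$

Summing from $\Delta(0)=0$ gives $g\langle\Delta\rangle\le\langle\Delta I\rangle$. Now (7) follows from $I\le M$ and $Q\ge0$.

**(B) Proof of (8).** Let $\psi(y)=\sum_{j=1}^y(j-2)^+$. Then

$$\psi(y_i(t+1))-\psi(y_i(t))\le a_i(t)(y_i(t)-1)^+-\mathbf 1\{i\in O(t)\}(y_i(t)-2)^+ .$$

Summing gives $\langle V\rangle\le\sum_i\langle a_i(y_i-1)^+\rangle$.

Because the policy has notice, $a_i(t)$ and $y_i(t)$ need not be independent. To handle this, split the tasks at $i$ into maximal clusters in which consecutive arrivals are at most $h$ slots apart. A cluster can begin in slot $u$ only on the event $E_u$ that no task reaches $i$ in $[u-h,u)$.

On $E_u$, the arrivals before $u$ determine which earlier tasks at $i$ are followed. So $\mathbf 1_{E_u}y_i(u)$ is independent of $(a_i(s))_{s\ge u}$.

The probability that there is an arrival in slot $u$, and that the next $j$ gaps are all at most $h$, is at most $p\ell^j$. At the $j$th later arrival, $(y_i-1)^+\le y_i(u)+(j-1)^+$. Consequently

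$$\langle a_i(y_i-1)^+\rangle\le p\sum_{j\ge0}\ell^j\big(\langle y_i\rangle+(j-1)^+\big)\le2p\langle y_i\rangle+4p\ell^2 .$$

Summing over $i$ proves (8). ∎

Near half load, the two tie-breaking rules save trips in different ways. The first holds tasks whose successors are known to be close. The second makes the high-index locations wait for a second task, which saves trips without using notice.

**Proposition 5.** *If $p\le10^{-3}$, $-1\le\delta\le1/8$ and $\ell\le1/2$, then*

$$J(\mathrm{ESL}_h)\lesssim\lambda+N\ell^2+F(\delta-\ell).$$

*Proof.* Here $1\le M\le3\lambda$. Call a task *tagged* if it is followed and its location has no arrival in the preceding $h$ slots, negative times included. An arriving task is tagged with probability $\tau=q^h(1-q^h)$, and

$$\ell-2\ell^2\le\tau\le\min\{\ell,1/4\}.$$

Set

$$z=\delta-\tau+36p,\qquad \gamma=12p+\tfrac13\min\big\{\tfrac1{16},\,\max\{z^-,N^{-1/2}\}\big\},\qquad r=\big\lceil4N(\delta-\tau+3\gamma)^+\big\rceil .$$

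Since $\delta+3\gamma<1/4$, we have $r\le N$. The definition of $F$ gives $r\le4F(z)+1$ and $1/\gamma\le48+3F(z)$. As $F$ is nondecreasing and $N$-Lipschitz,

$$r+1/\gamma\lesssim\lambda+N\ell^2+F(\delta-\ell).\tag{9}$$

Call the $r$ locations of highest index the *reserve*. Tasks in the reserve get credit $1/2$. Elsewhere, tagged tasks get credit $0$ and all other tasks get credit $1$. With $g=\gamma\lambda$,

$$\mathbb E\xi=\lambda(2-\tau)-pr(\tfrac12-\tau)\le\lambda(2-\tau)-pr/4\le M-3g .$$

**(A) Bounding $Q$.** Write $\xi=\xi'-\zeta$, where $\zeta(t)$ counts the tagged arrivals outside the reserve. Then

$$Q(t)\le\sup_{s\le t}\sum_{s\le u<t}\big(\xi'(u)-\mathbb E\xi'-g\big)+\sup_{s\le t}\sum_{s\le u<t}\big(\mathbb E\zeta-\zeta(u)-g\big).$$

The $\xi'(u)$ are i.i.d. with variance at most $4\lambda$. By Kingman's bound, the first supremum has mean at most $2/\gamma$.

The second supremum vanishes if $h=0$. Otherwise, cut time backward from $t$ into blocks of $2h$ slots. An incomplete block contributes at most $2h\lambda\ell=2N\ell^2$. The sums over the even blocks are i.i.d., and so are the sums over the odd blocks.

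A location has at most two tagged arrivals in a block. So each block sum has mean $-2hg$ and variance at most $4h\lambda\ell$, and Kingman's bound gives $\ell/\gamma$ for each parity. Altogether,

$$\mathbb EQ(t)\le2N\ell^2+3/\gamma .$$

**(B) Slots with waste.** Two consecutive tasks at a location cannot both be tagged, so any two or more waiting tasks have total credit at least $1$. A wasteful robot therefore idles, or goes to a single task that is followed or lies in the reserve.

By the priority order, every nonempty location outside $O(t)$ then also holds a single task that is followed or lies in the reserve. Let $P(t)$ count the locations with an arrival in $[t-h,t)$ and another in $[t,t+h)$. Each followed single task is at such a location. Using (6),

$$I(t)>0\quad\Longrightarrow\quad Z(t)\le2M+V(t)+2r+2P(t).$$

The variable $P(t)$ is binomial with mean at most $N\ell^2$. We claim that $\mathbb E(P(t)-2N\ell^2)^+\le1/4$. This is trivial if $h=0$. Otherwise it follows from $(v-a)^+\le v^2/(4a)$ with $v=P-\mathbb EP$ and $a=N\ell^2$.

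Take $c=2M+2r+4N\ell^2$. Then (7) and (8) give

$$\langle Z\rangle\le c+2N\ell^2+\frac3\gamma+\frac3\gamma\Big(2p\langle Z\rangle+4\lambda\ell^2+\frac12\Big).$$

Since $\gamma\ge12p$, we have $6p/\gamma\le1/2$ and $12\lambda\ell^2/\gamma\le N\ell^2$. Thus $\langle Z\rangle\lesssim M+r+N\ell^2+1/\gamma$, and (9) finishes the proof. ∎

Away from half load, no notice is needed.

**Proposition 6.** *Let $p\le10^{-3}$. If $\delta\le-1$, then $J(\mathrm{ESL}_0)\lesssim\lambda$. If $\delta\ge1/8$, then $J(\mathrm{ESL}_0)\lesssim Nb$.*

*Proof.* In each case all tasks get the same credit, so the $\xi(t)$ are i.i.d. with variance at most $4\lambda$.

**(A) $\delta\le-1$.** Use credit $1$, $g=M/6$ and $c=0$. Then $\mathbb E\xi\le M-2g$, so $\mathbb EQ\le12\lambda$. A wasteful robot is idle, and in that case all locations outside $O(t)$ are empty. By (6)–(8),

$$\langle Z\rangle\le12\lambda+6\big(2p\langle Z\rangle+2\lambda\big).$$

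Hence $\langle Z\rangle\lesssim\lambda$.

**(B) $\delta\ge1/8$.** Use credit $1/\theta$, where $\theta=\lceil3b\rceil$, and let $g=(M-\lambda)/3$. Then $\mathbb E\xi\le M-2g$, $\mathbb EQ\le6b$ and $M/g\le6b$. When $I(t)>0$, every location outside $O(t)$ has fewer than $\theta$ tasks, so $Z(t)\le N\theta+V(t)$.

If $b\le20$, take $c=N\theta$. Then $\langle Z\rangle\le N\theta+6b+240p\langle Z\rangle$, and so $\langle Z\rangle\lesssim Nb$.

If $b>20$, Proposition 9 in the Appendix gives $x_i(t)\le9X(t)/N+\Gamma_i(t)$, where $\Gamma_i\ge0$ and $\mathbb E\Gamma_i\lesssim1$. Put $\Gamma=\sum_i\Gamma_i$. When $I(t)>0$,

$$X(t)\le N\theta+9(M/N)X(t)+\Gamma(t),\qquad Z(t)\le X(t)+N .$$

Since $M/N\le2p$, it follows that $Z(t)\le3N\theta+2\Gamma(t)$ in these slots. Now (7) with $c=3N\theta$ gives $\langle Z\rangle\lesssim Nb$. ∎

For larger $p$ we use a fixed-dwell cyclic policy, of the kind taken from [17] as a baseline in [1], with a different dwell time.

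**Proposition 7.** *For all $M\le N$ and $0<p<M/N$, we have $J_0\le N(5qb+8)$.*

*Proof.* Let $\rho=M/N$, $m=\lceil4/(1-\alpha)\rceil$ and $L=\lceil m/\rho\rceil$. Schedule location $i$ in the slots congruent modulo $L$ to $(i-1)m,\dots,im-1$. Since $Nm\le ML$, at most $M$ locations are scheduled in any slot.

Robots at scheduled locations stay and serve when they can. Each scheduled location without a robot receives one from an unscheduled location. The remaining robots idle.

Each location can then be served in $m-1$ consecutive slots of every period. Its service rate $\nu=(m-1)/L$ satisfies

$$\rho\ge\nu\ge\rho(1-2/m)\ge p+\frac p{2b}.$$

Any $n$ consecutive slots after slot $0$ contain at least $\nu(n-L+m-1)$ of these service slots. Looking back to the last time the queue was empty gives

$$x_i(t)\le\max_{0\le s\le t}\big(A_i[s,t)-\nu(t-s)\big)+\nu(L-m+2).$$

By Kingman's bound, $\mathbb Ex_i(t)\le qb+(1-\rho)m+3$. Finally, $1-\rho\le q$ and $m\le4b+5$. ∎

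**Theorem 8.** *For all $1\le M\le N$, $0<p<M/N$ and $w\in\{0,1,\dots,\infty\}$,*

$$J_w\ \asymp\ \lambda+\min\Big\{N^{1/3},\frac1{\delta^-}\Big\}+\frac{Nq(\delta^+)^2}{1-\delta}+N(\delta-pw)^++\min\Big\{\sqrt N,\frac1{(\delta-pw)^-}\Big\}.$$

*If $p\le10^{-3}$, then $J(\mathrm{ESL}_h)\lesssim J_w$ for*

$$h=\begin{cases}\min\big\{w,\ \lceil(\delta+N^{-1/3})^+/p\rceil\big\},&-1<\delta<1/8,\\[2pt] 0,&\text{otherwise.}\end{cases}$$

*If $p>10^{-3}$, the cyclic policy of Proposition 7 has cost $\lesssim J_\infty$.*

*Proof.* The displayed expression is $\Phi_w$ from (1). Propositions 2 and 3 give $J_w\gtrsim\Phi_w$.

Suppose $p>10^{-3}$. Then $N\lesssim\lambda$, and either $b\le2$ or $\delta\ge1/2$. In both cases $N(5qb+8)\lesssim\Phi_\infty\le\Phi_w$.

Suppose $p\le10^{-3}$. Proposition 6 covers $\delta\le-1$ and $\delta\ge1/8$. In the remaining range $N\ge1000/3$, so $\ell<1/2$ and Proposition 5 applies.

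If $\delta\le-N^{-1/3}$, then $h=0$ and $F(\delta)\le G$. Otherwise $G=N^{1/3}$ and

$$N\ell^2\lesssim N(\delta^+)^2+G+\lambda\lesssim\Phi_w .$$

Moreover, $F(\delta-\ell)$ equals $F(\delta-pw)$ if $h=w$, and it is at most $F(-N^{-1/3})=G$ if $h<w$. In every case $J(\mathrm{ESL}_h)\lesssim\Phi_w$. ∎

## V. THE VALUE OF NOTICE

Table I lists the orders that Theorem 8 gives for one robot. We then find the largest possible gain for any fleet and the amount of notice needed at a given load.

**Table I.** Order of the optimal backlog for $M=1$ and large $N$. Here $N^{-1/3}\le\varepsilon\le1/4$.

| Load $\alpha$ | No notice | Full notice | Ratio |
|---|---|---|---|
| $1/2-\varepsilon$ | $1/\varepsilon$ | $1/\varepsilon$ | $1$ |
| $1/2$ | $N^{1/2}$ | $N^{1/3}$ | $N^{1/6}$ |
| $1/2+N^{-1/3}$ | $N^{2/3}$ | $N^{1/3}$ | $N^{1/3}$ |
| $1/2+\varepsilon$ | $N\varepsilon$ | $N\varepsilon^2$ | $1/\varepsilon$ |
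| $3/4\le\alpha<1$ | $N/(1-\alpha)$ | $N/(1-\alpha)$ | $1$ |

### A. The largest gain

Put $\mu=\min\{N^{1/3},\sqrt{N/M}\}$, so that $N/\mu^2=\max\{N^{1/3},M\}$.

**Corollary 8.1.** *For all $M\le N$ and all $w$,*

$$\sup_{0<p<M/N}\frac{J_0}{J_w}\asymp1+\min\{w,\ M^2w^2/N,\ \mu\}.$$

*At each load $\alpha<1$, moreover, $J_0/J_\infty\lesssim1/|2\alpha-1|$.*

*Proof.* By Theorem 8 we may replace $J_w$ by $\Phi_w$.

**(A) Upper bounds.** Let $w$ be finite and put $\ell=pw$. Then

$$\Phi_0-\Phi_w=F(\delta)-F(\delta-\ell)\le N\ell=\lambda w\le w\,\Phi_w .$$

If $(\delta-\ell)^-\ge2\ell$, then $F(\delta)\le2F(\delta-\ell)$. Otherwise $F(\delta-\ell)\ge\min\{\sqrt N,1/(2\ell)\}$, which implies $N\ell\le(1+2N\ell^2)F(\delta-\ell)$. Since $N\ell^2\le M^2w^2/N$, in both cases $\Phi_0/\Phi_w\lesssim1+M^2w^2/N$.

For the remaining bounds we compare $F(\delta)=\Phi_0-\Phi_\infty$ with $\Phi_\infty$. If $\delta\le-N^{-1/3}$, then $F(\delta)\le G\le\Phi_\infty$. Otherwise $\lambda\ge M/3$ and $G=N^{1/3}$. Since either $q\ge1/2$ or $\lambda\ge N/2$, we obtain

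$$\Phi_\infty\gtrsim N/\mu^2+N(\delta^+)^2\ge1+N(\delta^+)^2 .\tag{10}$$

The first inequality in (10) gives $F(\delta)\le N\delta^++\sqrt N\lesssim\mu\,\Phi_\infty$. The second gives $F(\delta)\lesssim\Phi_\infty/|\delta|$, where for $\delta<0$ we use $F(\delta)\le1/|\delta|$. Finally, $|\delta|\ge|2\alpha-1|$.

**(B) Lower bound.** Let $m=\min\{w,M^2w^2/N,\mu\}$. Since $J_0\ge J_w$, we may assume $m>2$. Choose $p$ so that

$$\delta=\min\{1/\mu,\ Mw/(4N)\}\in(0,1/2).$$

Then $p>M/(2N)$, so $pw\ge2\delta$ and $\Phi_w\lesssim N/\mu^2+1/\delta$. As $\Phi_0\ge N\delta$,

$$\Phi_0/\Phi_w\gtrsim\min\{\delta\mu^2,\ N\delta^2\}.$$

If $\delta=1/\mu$, this minimum equals $\mu\ge m$. Otherwise $N\delta^2=M^2w^2/(16N)\ge m/16$, and

$$\delta\mu^2=\min\big\{w/4,\ (N^{1/3}\cdot N\delta^2)^{1/2}\big\}\ge m/4 .\qquad∎$$

For one robot the largest gain has order $1+\min\{w^2/N,N^{1/3}\}$. Notice of up to $\sqrt N$ slots is therefore worth only a constant factor at every load, and about $N^{2/3}$ slots are needed to reach the largest gain.

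### B. A threshold for the notice

Just above half load, the gain appears abruptly at $w=\delta/p$.

**Corollary 8.2.** *Let $1/\mu\le\delta\le1/2$ and $0<\eta<1$. Then $J_0\asymp N\delta$ and $J_\infty\asymp N\delta^2$. Furthermore,*

$$J_w\gtrsim\eta\,J_0\ \text{ if }w\le(1-\eta)\delta/p,\qquad J_w\lesssim J_\infty/\eta\ \text{ if }w\ge(1+\eta)\delta/p .$$

*Proof.* In this range $\max\{M,N^{1/3},1/\delta\}\le N\delta^2$, $\sqrt N\le N\delta$ and $b\le2$. Theorem 8 and Proposition 2 then give the orders of $J_0$ and $J_\infty$. For the shorter notice, $J_w\ge N(\delta-pw)\ge\eta N\delta$. For the longer notice, $F(\delta-pw)\le1/(\eta\delta)\le N\delta^2/\eta$. ∎

## VI. CONCLUSIONS

We determined the order of the optimal average backlog in the symmetric multi-robot model for every fleet size, load below capacity, and amount of notice. Notice is worth more than a constant factor only when locations far outnumber robots and the load is near one half. There it can be worth a factor of order $\min\{N^{1/3},\sqrt{N/M}\}$, and ESL collects this gain through tie-breaking alone.

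The constants, including the cutoff $10^{-3}$, are not optimized, so the results describe scaling and say little about small systems. The window $h$ is tuned to the system parameters, and announcements are assumed to be exact. Sharp constants, unreliable announcements and unequal arrival rates remain open.

## VII. APPENDIX

Here we prove the estimate used in Proposition 6. It says that under ESL in heavy traffic, no queue is much longer than the average.

**Proposition 9.** *Let $p\le10^{-3}$ and $b\ge20$. Under $\mathrm{ESL}_0$ there are variables $\Gamma_i(t)\ge0$ with $\mathbb E\Gamma_i(t)\lesssim1$ such that, for all $i$ and $t$,*

$$x_i(t)\le9X(t)/N+\Gamma_i(t).$$

*Proof.* Fix $t$ and define

$$R_j=\max_{0\le v\le t}\big(|A_j[t-v,t)-pv|-pv/100\big),\qquad \bar R=\frac1N\sum_jR_j .$$

Kingman's bound, applied to each sign, gives $\mathbb ER_j\le100$. We take $\Gamma_i(t)=25(1+R_i+\bar R)$.

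We may assume $x_i(t)\ge1$. Let $s_0<t$ be the last slot with $x_i(s_0)=0$, and put $u=t-s_0$. On any subinterval of $[s_0,t)$, the number of arrivals at $j$ differs from $p$ times the length by at most

$$e_j=2R_j+pu/50 .$$

Write $\bar e$ for the average of the $e_j$.

Let $s_1$ be the first slot in $(s_0,t)$ in which $i$ is served, or $s_1=t$ if there is none. Service is exhaustive, so $t-s_1\le A_i[s_0,t)\le pu+e_i$. Hence $s_1-s_0\ge qu-e_i$.

Put $s_*=s_0+\lceil(s_1-s_0)/2\rceil$. Consider any of the $N-M$ locations $j$ that are unoccupied at the start of slot $s_*$. There are two cases.

- No robot switches to $j$ in slots $s_*,\dots,s_1-2$. Then $x_j(s_1)\ge A_j[s_*,s_1)$.
- The first such switch occurs in slot $s$. In that slot $i$ is nonempty, unoccupied and not chosen, so $x_j(s)\ge x_i(s)=A_i[s_0,s)$. Then $x_j(s_*)\ge A_i[s_0,s)-A_j[s_*,s)$.

In both cases $x_j(s_*)+x_j(s_1)\ge p(s_1-s_0)/2-1-e_i-e_j$. Summing over $j$ and using $(N-M)q\ge0.9N$, we get

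$$X(s_*)+X(s_1)\ge N\,(0.45\,pu-1-2e_i-\bar e).$$

At most $M$ tasks leave in a slot, so for every $s\in[s_0,t]$,

$$X(s)\le X(t)+(M-\lambda)u+N\bar e\le X(t)+Npu/20+N\bar e .$$

Combining the last two displays gives

$$2X(t)/N\ge0.35\,pu-1-2e_i-3\bar e=pu/4-1-4R_i-6\bar R .$$

Therefore $x_i(t)\le A_i[s_0,t)\le1.01\,pu+R_i\le9X(t)/N+\Gamma_i(t)$. ∎
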